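# The Secrecy Capacity Region of the Two-User Degraded Gaussian Multiple Access Wire-Tap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users communicate with a receiver over a Gaussian multiple access channel, and a wire-tapper observes a noisier version of the received signal. Tekin and Yener found the secrecy sum capacity of this channel. We determine its entire capacity region under perfect collective secrecy (vanishing leakage rate), for all transmit powers and every wire-tapper gain $0<h<1$. Gaussian codebooks with a coordinated power schedule are optimal, and we characterize when constant power suffices. The converse rests on a new extremal inequality for independent random vectors in Gaussian noise. We prove it in each dimension by maximizing its hypothetical violation over the channel parameters.

## I. Introduction

Shannon, in [1], gave the first information theoretic treatment of secrecy. Wyner, in [2], showed that a noisy channel can replace the secret key when the wire-tapper's observation is degraded. The Gaussian case was solved in [3], and the general single-user case in [4].

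Tekin and Yener, in [5], introduced the Gaussian Multiple Access Wire-Tap Channel (GMAC-WT). They showed that users who trust each other can hide behind each other's codewords, gave an achievable region, and proved that its sum-rate is optimal. Non-degraded channels and helpers were studied in [6], [7], and the high power regime, where structured signals are useful, in [8], [9]. Ekrem and Ulukus, in [10], obtained multi-letter outer bounds and located the individual rate limits to within half a bit. To our knowledge, the region itself has remained open even for two users.

The difficulty is that the bound on one user's rate involves
$$\mathsf h(X_1+N)+\mathsf h(X_2+N')-\mathsf h(X_1+X_2+N').$$
The last term has less noise than the first two together, so the entropy power inequality does not give a tight bound. The Gaussian value of this expression is also not concave in the powers. A subadditivity argument of the kind used in [11] does not appear to be available.

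In this paper, we find the perfect collective secrecy capacity region of the two-user degraded GMAC-WT for all parameter values. We assume that some input beats all Gaussian inputs, and move to the noise levels and power prices at which its advantage is largest. There its powers and Fisher informations must imitate a time-sharing between optimal Gaussian inputs. We show that independence then forces the wire-tapper's signal to be Gaussian, a contradiction.

We use several known tools: score projections [12], orthogonal decompositions of functions of independent variables [13], Hermite expansions as in [14], and the study of an extremizer as in [11]. The gain from power scheduling is familiar from the interference channel [15].

On notation: $\mathsf h$ is differential entropy, logarithms are natural, $\langle U,V\rangle=E[U^TV]$, and $\|U\|^2=\langle U,U\rangle$. The index $k$ denotes a user, and $l$ the other user.

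## II. System Model and Problem Statement

We use the standard form of [5],
$$Y=X_1+X_2+N_{\rm M},\qquad Z=\sqrt h\,(X_1+X_2)+N_{\rm W},\qquad 0<h<1,$$
where all vectors have length $n$ and the noises are standard Gaussian. The messages $W_1,W_2$ are independent and uniform. User $k$ encodes $W_k$ using private randomness, subject to $|X_k|^2\le n\bar P_k$, where $\bar P_k>0$.

### A. The Secrecy Measure

**Definition 1.** A pair $(R_1,R_2)\ge0$ is *achievable* if there are codes whose rates tend to $(R_1,R_2)$, whose average error probability tends to zero, and for which $\frac1nI(W_1,W_2;Z)\to0$. The set of achievable pairs is denoted $\mathcal C$.

This is the collective constraint of [5] at the level of perfect secrecy.

### B. Some Preliminary Definitions

Let $C(x)=\frac12\log(1+x)$. For $P=(P_1,P_2)\ge0$, define
$$f_k(P)=C(P_k)-C\Big(\frac{hP_k}{1+hP_l}\Big),\qquad f_{12}(P)=C(P_1+P_2)-C(h(P_1+P_2)).$$
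These functions are nonnegative, and $f_1+f_2\ge f_{12}$. A *power schedule* is a random vector $P\ge0$ with finitely many values and $EP\le\bar P$.

## III. Achievable Secrecy Rate Region

Let $\mathcal G$ be the closure of the set of $(R_1,R_2)\ge0$ such that, for some power schedule,
$$R_1\le Ef_1(P),\qquad R_2\le Ef_2(P),\qquad R_1+R_2\le Ef_{12}(P).\tag{1}$$
The constant schedule $P=\bar P$ gives the region of [5].

**Theorem 1.** $\mathcal G\subseteq\mathcal C$.

*Proof.* We apply the scheme of [5] across time slots whose lengths and powers follow the schedule. Put $B_k=EC(P_k)$, $E_k=EC(hP_k)$ and $E_{12}=EC(h(P_1+P_2))$. By (1) and the subadditivity of $C$, we can choose
$$\max\{E_{12}-E_2,\ E_{12}+R_2-B_2\}\le R_1'\le\min\{E_1,\ B_1-R_1\},\qquad R_2'=E_{12}-R_1'.$$
Then $R+R'$ lies in the receiver's multiple access region, and $R'$ lies in the wire-tapper's.

Reduce the positive rates by a small $\epsilon$. Draw Gaussian codebooks of rates $R_k+R_k'$, conditioned on the power limit in each slot. Each user selects the index of rate $R_k'$ at random. By the multiple access coding theorem [16], there are codebooks for which the receiver decodes all indices, and the wire-tapper decodes the random indices when given the messages. Fano's inequality gives
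$$I(W_1,W_2;Z)\le I(X_1,X_2;Z)-n(E_{12}-2\epsilon)+o(n)\le2n\epsilon+o(n).\qquad\square$$

## IV. Secrecy Capacity Region

**Theorem 2.** For the two-user degraded GMAC-WT, $\mathcal C=\mathcal G$ for all $0<h<1$ and all $\bar P_1,\bar P_2>0$.

We first state the inequality behind the converse. Fix $\lambda\ge0$ and the weights
$$(\omega_0,\omega_1,\omega_2,\omega_3)=(\lambda,1,1,-1-\lambda).$$
Let $\Theta$ be the set of $\theta=(t_0,t_1,t_2,t_3,M_1,M_2)$ with
$$0<t_1\le t_0\le t_3,\qquad 0<t_2\le t_3,\qquad M_1,M_2>0.$$
Write $X_0=X_3=X_1+X_2$ and $P_0=P_3=P_1+P_2$. Let $S_j=X_j+N_j$, where $N_j\sim\mathcal N(0,t_jI)$ is independent of the inputs. Define
$$F=\sum_{j=0}^3\omega_j\big[2\mathsf h(S_j)-n\log2\pi e\big]-\sum_kM_k\|X_k\|^2,$$
$$L(P)=\sum_{j=0}^3\omega_j\log(P_j+t_j)-\sum_kM_kP_k.$$

**Theorem 3.** For all $n\ge1$, $\lambda\ge0$, $\theta\in\Theta$, and independent $X_1,X_2\in\mathbb R^n$ with finite second moments,
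$$F\le n\max_{P\ge0}L(P).$$

*Proof of Theorem 2.* Take $t_0=t_1=1$ and $t_2=t_3=1/h$, so that $Y$ is $S_0$ and $Z/\sqrt h$ is $S_3$. The signal $S_3$ is a degraded version of both $S_1$ and $S_0$. As in [5], [10], Fano's inequality and secrecy give
$$nR_1\le I(W_1;S_1)-I(W_1;S_3)+o(n)\le I(X_1;S_1)-I(X_1;S_3)+o(n),$$
$$n(R_1+R_2)\le I(X_1,X_2;S_0)-I(X_1,X_2;S_3)+o(n).$$
By Theorem 3, for all $\lambda\ge0$ and $M_1,M_2>0$,
$$R_1+\lambda(R_1+R_2)\le\max_P\big[f_1+\lambda f_{12}-M\cdot(P-\bar P)\big].\tag{2}$$
The same holds with the users exchanged.

Let $\mathcal D$ be the closed convex hull of the points lying below $(f_1,f_2,f_{12},-P)$ for some $P$. If $(R_1,R_2,R_1+R_2,-\bar P)\notin\mathcal D$, then nonnegative weights $(\mu_1,\mu_2,\mu_{12},M)$ strictly separate it from $\mathcal D$. Say $\mu_1\ge\mu_2$. Since $f_1+f_2\ge f_{12}$, the weights $(\mu_1-\mu_2,0,\mu_{12}+\mu_2,M)$ also separate. Increasing $M$ slightly, and then the first weight, contradicts (2).

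Thus (1) and the power limits hold up to arbitrarily small errors. A short silent slot removes the excess power, so $(R_1,R_2)\in\mathcal G$. $\square$

## V. The Extremal Inequality

Fix $n$ and $\lambda$, and let $G(\theta)=\sup F-n\max L\ge0$. We must show $G=0$. Write
$$s=t_3,\qquad \kappa_j=t_j/s,\qquad g=s-t_0,\qquad \sigma=t_1+t_2-s.$$
When $\lambda=0$ we disregard $t_0$. The case $g=0$ is the same as the case $\lambda=0$. Multiplying all $t_j$ by a constant and dividing the $M_k$ by it leaves $G$ unchanged.

### A. Preliminaries

Since $\mathsf h(S_0),\mathsf h(S_2)\le\mathsf h(S_3)$, a maximizing sequence for $F$ has bounded powers. Under a power bound, $\mathsf h(X+N)$ is weakly continuous in the law of $X$ [17]. So a maximizing pair exists, and it has zero mean.

If $S_3$ is Gaussian, then $F\le n\max L$. To see this, diagonalize the covariance of $S_3$ and bound the other entropies coordinate by coordinate.

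Realize $N_j$ as one Brownian motion at time $t_j$. Let $\rho_j=\nabla\log p_{S_j}(S_j)$ and $\mathbf J_j=E\rho_j\rho_j^T$. We use the standard identities [12]
$$\begin{gathered}E[\rho_j|S_3]=\rho_3,\qquad E[N_j|S_j]=-t_j\rho_j,\\ E[N_j|S_3]=-t_j\rho_3,\qquad E\rho_jS_j^T=-I.\end{gathered}\tag{3}$$
Adding Gaussian noise to coordinate $i$ raises $2\mathsf h(S_j)$ at rate $(\mathbf J_j)_{ii}$ per unit variance. Dilating coordinate $i$ of an input $X_k$ contained in $S_j$ changes $\mathsf h(S_j)$ at rate $-E\rho_{j,i}X_{k,i}$ [18].

A zero-mean function $z$ of $(X_1,X_2,N_3)$ splits orthogonally into its *noise part* $E[z|N_3]$, its *user parts* $E[z|X_k,N_3]-E[z|N_3]$, and a remainder. Let $n_1,n_2$ be the squared norms of the user parts. Let $\ell$ and $\pi$ be the squared norms of the Hermite components of the noise part of degree one and of degree at least two. Conditioning on $N_j$ in place of $N_3$ multiplies the squared norm of a component of degree $r$ by $\kappa_j^r$. Hence
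$$\begin{aligned}\|E[z|X_k,N_k]\|^2&\le n_k+\kappa_k\ell+\kappa_k^2\pi,\\ \|E[z|X_1,X_2,N_0]\|^2&\le\|z\|^2-(1-\kappa_0)\ell-(1-\kappa_0^2)\pi.\end{aligned}\tag{4}$$

### B. Conditions at a Maximizing Pair

Take a maximizing pair, an orthonormal basis diagonalizing $\mathbf J_3$, and a coordinate $i$. Define
$$J_j=(\mathbf J_j)_{ii},\qquad V_j=ES_{j,i}^2=P_j+t_j,\qquad w_j=V_j-1/J_j\ge0,$$
$$u=w_3,\qquad v=1/J_3,\qquad Q=(1+\lambda)J_3-\lambda J_0.$$
Stam's projection argument [12], applied to coordinate $i$, gives
$$t_j\le1/J_j\le v-(s-t_j).\tag{5}$$
In particular, $w_0\ge u$ and $Q\le1/v\le1/s$.

Neither adding noise to $X_{k,i}$ nor dilating coordinate $i$ of both inputs can increase $F$. Therefore
$$J_k\le M_k+Q,\qquad \sum_kM_kP_k=\sum_j\omega_j(1-t_jJ_j).\tag{6}$$
Substituting $M_kP_k\ge M_kw_k+(J_k-Q)(1/J_k-t_k)$ in the equality yields
$$\sum_k(M_k+Q)w_k+\lambda J_0(w_0-u)\le Qu.\tag{7}$$

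Let $\zeta=S_{3,i}+v\rho_{3,i}$. By (3), $\|\zeta\|^2=u$ and $\zeta\perp\rho_{j,i}$. Since $\mathbf J_3$ is diagonal, $\zeta$ is orthogonal to every noise coordinate, so it has $\ell=0$.

Put $u_j=\langle\zeta,S_{j,i}\rangle=\langle\zeta,X_{j,i}\rangle$, so that $u_0=u_1+u_2=u$. Let $H_1,H_2,H_0$ be the right sides of (4) for $\zeta$. Then
$$u_j^2\le w_jH_j,\qquad u_j^2\le J_jw_j\,(V_jH_j-u_j^2).\tag{8}$$
The first is Cauchy–Schwarz against $S_{j,i}+\rho_{j,i}/J_j$. The second is Cauchy–Schwarz against $\rho_{j,i}+S_{j,i}/V_j$, which is orthogonal to $S_{j,i}$.

**Lemma 4.** Suppose $G(\theta)>0$.

(a) For every maximizing pair, the noise part of $\rho_3$ is not linear. Moreover,
$$\frac{\kappa_1^2}{1+sM_1}+\frac{\kappa_2^2}{1+sM_2}\ge1,\tag{9}$$
and hence $\sigma>0$.

(b) If $\lambda,g>0$, then
$$16\lambda(\lambda+\tfrac23)\le K:=\frac{\sigma^3}{g^2(2\sigma+g)}.$$

(c) If $\lambda,g>0$ and $M_2\le M_1$, then for some $v\ge\sigma+g$,
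$$\bigg(\sqrt{\frac{M_2v}{1+M_2v}}+\sqrt{\frac{\lambda v}{v-g}}\bigg)^2\le\frac{\sigma^2}{g(2\sigma+g)(1+M_1v)}.$$

*Proof.* (a) Since $S_3$ is not Gaussian, some coordinate has $u>0$. Put $\hat v_k=1/(M_k+Q)>0$. By (7), (8) and Cauchy–Schwarz, $Q>0$ and
$$u\le Q\sum_k\hat v_k(n_k+\kappa_k^2\pi).$$
Now $Q\hat v_k<1$ and $n_1+n_2+\pi\le u$. So $\pi>0$ and $Q\sum_k\kappa_k^2\hat v_k\ge1$, which gives (9).

For the remaining parts, absorb independent Gaussian noises of variances $s-t_2$ and $t_0-t_1$ into $X_1$ and $X_2$. The laws of the $S_j$ are unchanged, and so is (7). We apply (8) in this new description, where
$$\kappa_0=\kappa_1=\kappa:=\sigma/(\sigma+g),\qquad\kappa_2=1.$$

(b) Put $m=V_3u-u^2$. Since $u_k^2\le P_kn_k$, we have $m\ge V_3\pi$ and $P_2n_1+P_1n_2\ge2u_1u_2$. Also $\kappa^2V_1+V_2\le V_3+\kappa^2\sigma$. Thus
$$\sum_k(V_kH_k-u_k^2)\le m+\kappa^2\sigma\pi,\qquad V_0H_0-u^2\le\frac{V_0}{V_3}\big(m-(1-\kappa^2)V_3\pi\big).$$
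By (6) and (7), $J_1w_1+J_2w_2+\lambda J_0w_0\le(1+\lambda)u^2/m$. With $q=V_3\pi/m$, (8) gives
$$\frac1{1+q\kappa^2\sigma/V_3}+\frac{\lambda}{(1-g/V_3)(1-(1-\kappa^2)q)}\le1+\lambda.$$
Let $r^2=(1-\kappa^2)qg/V_3$, so that $0<r<1$. The first denominator is $1+Kr^2$, and the second is at most $(1-r)^2$. Hence
$$\frac1K\le\frac{r(1-r)^2}{\lambda(2-r)}-r^2.$$
The right side decreases on $[\frac12,1]$. On $[0,\frac12]$ it is at most $\frac r{2\lambda}-(1+\frac2{3\lambda})r^2$. Maximizing this quadratic proves (b).

(c) Put $q=\pi/u$ and $T=(1-\kappa^2)q/(1-(1-\kappa^2)q)$. Since $\hat v_1\le\hat v_2$, (7) and (8) give
$$(\hat v_2+q\kappa^2\hat v_1)^{-1}+\lambda J_0T\le Q.$$
So $Q(\hat v_2+q\kappa^2\hat v_1)\ge1+\lambda J_0T/Q$. By (5),
$$\frac{M_2v}{1+M_2v}+\frac{\lambda v}{v-g}\,T\le\frac{T}{1+T}\cdot\frac{\kappa^2}{(1-\kappa^2)(1+M_1v)}.$$
Multiply by $1+1/T$ and apply Cauchy–Schwarz. $\square$

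**Lemma 5.** If $G$ is positive somewhere, it attains its maximum on $\Theta$.

*Proof.* Normalize $s=1$. If $M_k\le1$, add $q=2M_k^{-1/3}-1$ to $t_k$, $t_0$ and $s$. The new parameters violate (9), so they have $G=0$. By (5), this change does not decrease $F$, and it raises $\max L$ by at most $M_kq$. Thus $G(\theta)\le2nM_k^{2/3}$.

On a set $\{s=1,\ G\ge\epsilon\}$, both $M_k$ are therefore bounded away from zero. By (9), $t_k^2\ge M_l/(1+M_l)$ and $M_1M_2\le1$. So this set lies in a compact subset of $\Theta$. Finally, $G$ is continuous, because $\mathbf J_j\preceq I/t_j$ and the optimal powers are locally bounded. $\square$

### C. The Gaussian Maximizers

For a power vector $P$, put $v_j=P_j+t_j$ and $Q(P)=(1+\lambda)/v_3-\lambda/v_0$. Call $P$ *stationary* if $1/v_k\le M_k+Q(P)$ for both users, with equality when $P_k>0$. Call it *free* if equality holds for both users. Maximizers of $L$ are stationary.

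A *pair* consists of a stationary $P^-$ and a free $P^+$ with $\delta_j=P_j^+-P_j^->0$ for all $j$. For $x\ge0$, let
$$\xi(x)=\frac x{1+x},\qquad\psi(x)=x\xi(x),\qquad\phi(x)=\log(1+x)-\xi(x).$$
For a pair, define
$$y_j=\frac{\delta_j}{v_j^-},\qquad \eta_j=\frac1{v_j^-}-\frac1{v_j^+},\qquad \eta=Q(P^-)-Q(P^+),\qquad\vartheta_k=\frac\eta{\eta_k}.$$
Write $\xi_j,\psi_j,\phi_j$ for the values at $y_j$. Then $\xi_j=\eta_jv_j^-$ and $\psi_j=\delta_j\eta_j$. Stationarity gives $\vartheta_k\ge1$, with equality if $P_k^->0$, and
$$L(P^+)-L(P^-)=\sum_j\omega_j\phi_j.\tag{10}$$

Given a pair, we rescale so that $v_3^-=1$, and abbreviate
$$y=y_3=\delta_3,\qquad \xi=\xi_3=\eta_3,$$
$$(\alpha,\beta,D)=(v_1^-,v_2^-,v_0^-),\qquad(a,b,c,d)=(v_1^+,v_2^+,v_3^+,v_0^+).$$
Thus $c=1+y$, $d=D+y$, $g=1-D$, $\beta\le1$ and $\sigma\le\alpha\le D$.

Label the users $m,f$ so that $y_m\ge y_f$. Put
$$\Delta=y-y_m,\qquad\Gamma=\Delta+y_m(s-t_m)=\delta_f-y_mP_f^-.$$
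Let $\gamma=\Delta/(y_0-y)$ if $\lambda,g>0$, and $\gamma=0$ if $\lambda=0$.

A direction $\tau=(\tau_j)$ for the noise levels is *admissible* if it points into $\Theta$:

- For $\lambda=0$, this means $\tau_k\le\tau_3$ whenever $t_k=s$.
- For $\lambda,g>0$, it means $\tau_2\le\tau_3$ if $t_2=s$, and $\tau_1\le\tau_0$ if $t_1=t_0$.

**Lemma 6.** Suppose $G(\theta)>0$, and $g>0$ if $\lambda>0$. Then $L$ has one maximizer, or exactly two. In the latter case they form a pair with $P^-$ not free, $\Delta>0$, and the following hold.

(a) The following direction is admissible, with $\tau_0$ omitted if $\lambda=0$:
$$\tau_k=\frac{v_k^+}{\eta_k},\qquad\tau_0=\frac\gamma\lambda\,\frac d{\eta_0},\qquad\tau_3=\frac{1+\gamma}{1+\lambda}\,\frac c\xi.$$

(b) If $\lambda=0$, $P_1^->0$ and $t_2=s$, then
$$2P_1^+/a\ge\kappa_1+(1-\kappa_1)(\vartheta_2-1)^2.$$

(c) If $\lambda>0$ and $P_f^->0$, then $\lambda\le D^2/(1-D^2)$, $t_f\le\min(t_0,t_m)$, and
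$$(1+\kappa_f)\Gamma>\kappa_ft_f\Upsilon,\qquad\Upsilon:=\frac{y_f(1+y_m)^2}{1+2y_f+y_fy_m}.$$

The proof uses only Lemma 4 and real inequalities. It is given in Section VI.

### D. Proof of Theorem 3

We treat $\lambda=0$ first, so for $\lambda>0$ we may assume that $G$ vanishes when $g=0$. Suppose $G$ is positive somewhere. Let $\theta$ maximize $G$, and let $(X_1,X_2)$ maximize $F$ at $\theta$.

With these inputs fixed, $F-n\max L$ is maximal at $\theta$. So in every direction into $\Theta$, the derivative of $F/n$ is at most the largest derivative of $L$ over its maximizers. By the minimax theorem, one mixture of the maximizers serves for all directions. Let it give weight $\chi$ to $P^-$ and $1-\chi$ to $P^+$. If the maximizer is unique, call it $P^+$ and set $\chi=0$.

The $M_k$ directions give
$$\tfrac1n\|X_k\|^2=\chi P_k^-+(1-\chi)P_k^+.$$
The noise directions give, for every admissible $\tau$,
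$$\sum_j\omega_j\tau_j\varepsilon_j\le0,\qquad\varepsilon_j:=\frac{\operatorname{tr}\mathbf J_j}n-\frac\chi{v_j^-}-\frac{1-\chi}{v_j^+}.\tag{11}$$
Let $r_j=\rho_j+S_j/v_j^+$. By (3),
$$\begin{gathered}\tfrac1n\|r_j\|^2=\chi\eta_j^2v_j^-+\varepsilon_j,\\ v_3^+r_3=E[v_1^+r_1+v_2^+r_2|S_3]=E[v_0^+r_0|S_3].\end{gathered}\tag{12}$$
In each case below, we show that $S_3$ is Gaussian or that the noise part of $\rho_3$ is linear. Either conclusion contradicts $G(\theta)>0$.

**Case 1: one maximizer.** Here $n\varepsilon_j=\|r_j\|^2$. If $\lambda>0$, increasing $t_0$ is admissible. So $r_0=0$, and $S_0$ and $S_3$ are Gaussian.

If $\lambda=0$, let $\mathcal U=\{k:t_k=s\}$. By (11), $\varepsilon_k=0$ outside $\mathcal U$, and $\sum_{\mathcal U}\varepsilon_k=\varepsilon_3$. By (12) and Cauchy–Schwarz,
$$(v_3^+)^2\varepsilon_3\le\sum_{k\in\mathcal U}(v_k^+)^2\,\varepsilon_3.$$
If $P^+=0$, the inputs vanish. Otherwise $\sum_{\mathcal U}(v_k^+)^2<(v_3^+)^2$, so $r_3=0$.

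To verify the strict inequality, note that $k\in\mathcal U$ forces $P_l^+>0$. This settles $|\mathcal U|\le1$. If $|\mathcal U|=2$, the second derivative of $L$ along $(v_1^2,v_2^2)$ gives $v_1^2+v_2^2\le v_3^2$. Equality would leave the nonzero third derivative $2(v_1^3+v_2^3-v_3^3)$ at a maximum, which is impossible.

When there are two maximizers, put $z_j=r_j/\eta_j$ and $z=z_3$. Lemma 6(a), (11) and (12) give
$$\mathcal R:=y_1\|z_1\|^2+y_2\|z_2\|^2+\gamma y_0\|z_0\|^2-(1+\gamma)y\|z\|^2\le0,\tag{13}$$
because the terms in $\chi$ cancel. Also, in every coordinate,
$$y\|z\|^2=y_1\langle z_1,z\rangle+y_2\langle z_2,z\rangle=y_0\langle z_0,z\rangle.\tag{14}$$

**Case 2: $\lambda=0$ and $P^-=0$.** By (14),
$$\mathcal R\ge y\|z\|^2-\sum_ky_k\|E[z|X_k,N_k]\|^2.$$
Here $\kappa_1y_1+\kappa_2y_2=y>y_m$. So (4) and (13) force $z$ to be a function of $N_3$ alone. Differentiating in the noise shows that
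$$\Sigma:=\operatorname{Cov}(X_3|S_3)=sI+s^2\nabla^2\log p_{S_3}(S_3)$$
is also a function of $N_3$ alone.

The error $\tilde X=X_3-E[X_3|S_3]=-N_3-s\rho_3$ equals $(s/c)X_3$ plus a function of $N_3$. By independence, $E\Sigma=E\tilde XX_3^T=(s/c)\operatorname{Cov}X_3$, and
$$E\operatorname{tr}\Sigma^2=E[\tilde X^T\Sigma X_3]=(s/c)E[X_3^T\Sigma X_3]=\operatorname{tr}\big[(E\Sigma)^2\big].$$
So $\Sigma$ is constant, and $S_3$ is Gaussian.

**Case 3: $\lambda=0$ and $P^-\ne0$.** By symmetry, let $P_1^->0=P_2^-$. Then $t_1<s$ and $\eta_1=\eta=\xi$. By (11), $\varepsilon_1=0$ and $\varepsilon_2=\varepsilon_3=:\eta^2\epsilon\ge0$, with $\epsilon=0$ unless $t_2=s$.

Dilating $X_k$ alone gives $M_k\|X_k\|^2=n-t_k\operatorname{tr}\mathbf J_k+\langle\rho_3,X_k\rangle$. With (3), this makes $\langle r_k,r_3\rangle$ an affine function of $\|X_k\|^2$, $\operatorname{tr}\mathbf J_k$ and $\operatorname{tr}\mathbf J_3$. The last two have coefficients $t_k/v_k^+$ and $P_k^+/v_k^+$. The same formula holds for Gaussian inputs with powers $P^\pm$. Therefore
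$$\tfrac1n\langle r_k,r_3\rangle=\chi\eta_k\eta\, v_k^-+(t_k\varepsilon_k+P_k^+\varepsilon_3)/v_k^+.$$
It follows that
$$\tfrac1n\|z-z_1\|^2=\chi(s-t_1)+\epsilon(1-2P_1^+/a),$$
$$\tfrac1n\big(2\langle z_2,z\rangle-\|z_2\|^2\big)=\chi t_2+\epsilon\,\vartheta_2(2-\vartheta_2).$$
By Lemma 6(b),
$$\kappa_2\|z-z_1\|^2-(1-\kappa_1)\big(2\langle z_2,z\rangle-\|z_2\|^2\big)\le0.$$
Since $\sigma>0$, we have $\kappa_2>1-\kappa_1$. Applying (4) to $z$ bounds the left side below by $\kappa_2(1-\kappa_1)(1+\kappa_1-\kappa_2)\pi$. So $\pi=0$.

**Case 4: $\lambda>0$.** Fix a coordinate $i$ as in Section V-B, and let all vectors denote their $i$th coordinates. By (14) and the choice of $\gamma$, this coordinate contributes
$$\mathcal R_i=y_m\|z_m-z\|^2+\gamma y_0\|z_0-z\|^2+y_f\big(\|z_f\|^2-2\langle z_f,z\rangle\big).$$
We show that $\mathcal R_i$ is at least a positive multiple of $\pi$, now computed for this coordinate of $z$. Then (13) finishes the proof.

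The linear noise part of $z$ is $-z_*N_3$, where $z_*=(J_3-1/c)/\xi$. Let $z^X=E[z|X_f]$, and let $n'$ be the squared norm of the rest of the user-$f$ part. Let $\hat z$ be the conditional mean of $z$ given the full vectors $X_f,N_f$.

For a function of these two vectors, a superscript $\circ$ denotes what remains after removing its conditional mean given $X_f$ and its projection on $N_{f,i}$. Then
$$\|\hat z^\circ\|^2\le\kappa_fn'+\kappa_f^2\pi.\tag{15}$$
Put $\kappa_*=\min(\kappa_0,\kappa_m)$ and $q=y_m-y_f$. Using (4), $\gamma y_0g=\Delta$, and $\Gamma-y_ft_f=-qP_f^-$, we obtain
$$\begin{aligned}\mathcal R_i\ge{}& y_mn'+\frac{(1+\kappa_*)\Gamma}s\pi+q\big(\|z^X\|^2-P_f^-z_*^2\big)\\&+y_f\big(\|z_f^\circ\|^2-2\langle z_f^\circ,\hat z^\circ\rangle\big).\end{aligned}\tag{16}$$
If $P_f^-=0$, then $\Gamma=y_ft_f$. So $\mathcal R_i\ge y_f\kappa_f(1+\kappa_*-\kappa_f)\pi$, as required.

Now let $P_f^->0$, so that $P_m^-=0$. By (5) and (6),
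$$\frac1{v-s+t_f}+\frac\lambda{v-g}-\frac{1+\lambda}v\le M_f.$$
The left side is strictly decreasing and equals $M_f$ at $v=1$. Thus $v\ge1$ and $-1/y<z_*\le1$.

Since $\lambda\le D^2/(1-D^2)$, we also get $Q\le\frac{1+\lambda}v-\frac\lambda{v-g}\le Q(P^-)$. By (6), $p:=1/J_f-t_f\ge P_f^-$.

Let $\Xi=-(\rho_f/J_f+N_f)/p$. By (3),
$$\Xi\perp N_{f,i},\qquad\|\Xi\|^2=1/p,\qquad\langle z,\Xi\rangle=-z_*.$$
The variable $U=-z_*P_f^-\Xi$ satisfies $U^\circ=\varrho z_f^\circ$, where
$$\varrho=z_*\eta_fP_f^-(1+t_f/p)\in(-\xi_f/y,\ \xi_f].$$
Expanding $\|z^X-E[U|X_f]\|^2\ge0$ and using $p\ge P_f^-$ gives
$$\|z^X\|^2\ge P_f^-z_*^2-2\varrho\langle z_f^\circ,\hat z^\circ\rangle+\varrho^2\|z_f^\circ\|^2.$$
So the last two terms of (16) sum to at least
$$-\frac{(y_f+q\varrho)^2}{y_f+q\varrho^2}\,\|\hat z^\circ\|^2.$$
This fraction is nondecreasing in $\varrho$ where $y_f+q\varrho>0$ and $\varrho\le1$, which includes our range. It equals $\Upsilon$ at $\varrho=\xi_f$ and $y_m$ at $\varrho=1$. By (15) and Lemma 6(c),
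$$\mathcal R_i\ge\big[(1+\kappa_f)\Gamma/s-\kappa_f^2\Upsilon\big]\pi,$$
and the bracket is positive. $\square$

## VI. Estimates for the Gaussian Maximizers

This section proves Lemma 6. For a pair, put
$$\nu=\lambda g/D,\qquad E=1+1/d,\qquad x=\xi/\eta-1.$$
Direct computation gives
$$\eta=(1+\lambda)\xi-\lambda\eta_0=\xi(1-\nu E).\tag{17}$$
In particular, $\xi_k\le\eta_k\le\eta\le\xi$. We will also use $d\psi/d\phi=2+u$ at the argument $u$.

### A. Pairs of Equal Value

**Lemma 7.** If $L(P^-)=L(P^+)$, then
$$\delta_1(\vartheta_1-1)+\delta_2(\vartheta_2-1)\le\delta_1\delta_2/2.\tag{18}$$

*Proof.* Define $\tilde y$ by $\phi(\tilde y)=\phi_1+\phi_2$, and put $\tilde\xi=\xi(\tilde y)$. By (10), $(1+\lambda)\phi_3=\phi(\tilde y)+\lambda\phi_0$, so $\tilde y\le y$. Since $\psi$ is convex in $\phi$,
$$\psi(\tilde y)\ge(1+\lambda)\psi_3-\lambda\psi_0=y\eta.$$
Hence $\tilde\xi\ge\eta$. We claim
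$$(2\tilde\xi+\psi_1)(2\tilde\xi+\psi_2)\ge2\tilde\xi\,(2\tilde\xi+\psi(\tilde y)).\tag{19}$$

The derivative of $\log(2\tilde\xi+\psi(u))$ with respect to $\phi(u)$ is $1/(\tilde\xi-T(p))$, where $p=\xi(u)$ and $T(p)=p(\tilde\xi-p)/(2-p)$. Let $u\le u'$ satisfy $\phi(u)+\phi(u')=\phi(\tilde y)$, and put $p'=\xi(u')$. Since
$$\phi(u+u'+uu')=\phi(u)+\phi(u')+pp',$$
we have $\tilde\xi\le p+p'-pp'$. The difference $T(p)-T(p')$ has the sign of $(p'-p)(2p+2p'-pp'-2\tilde\xi)$, which is nonnegative. So $(2\tilde\xi+\psi(u))(2\tilde\xi+\psi(u'))$ is nondecreasing as $u$ grows from zero. This proves (19).

Consequently $\sum_k\delta_k(\eta-\eta_k)\le\psi_1\psi_2/(2\eta)$. Multiply by $\eta/(\eta_1\eta_2)$ and use $\vartheta_k\ge1$. $\square$

### B. Irregular Pairs

Call a pair *irregular* if $\lambda,g>0$ and $\gamma<\lambda\eta_0/\eta$. By (17), this inequality is equivalent to
$$D(1+d)\Delta<xyc.\tag{20}$$
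Note that always $y\le(\alpha+\beta)y_m\le(1+D)y_m$.

**Lemma 8.** An irregular pair has $m=2$ and $\beta>D$.

*Proof.* Otherwise $v_m^-\le D$, so $\eta\ge\xi_m/D$. Then (20) gives $\xi_m(D(1+d)\Delta+yc)<Dy^2$. Since $\xi_mc=y-\Delta/(1+y_m)$,
$$gy^2<\frac\Delta{1+y_m}\big(y-D(1+d)y_m\big)\le\Delta gy,$$
which is false. $\square$

**Lemma 9.** Suppose that, for the prices $M_k-\epsilon$ with some $\epsilon\ge0$, there is an irregular pair satisfying (18) and $y\le g$. Then $G(\theta)=0$.

*Proof.* Assume $G(\theta)>0$. We have $d\in[D,1]$. By Lemma 8, $b>a$, so $M_2<M_1$. Stationarity gives $M_1\ge1/\alpha-1$. Put $p=1-\beta$ and $\mu=\eta-\eta_2$.

*A lower bound on $M_2$.* Stationarity gives $M_2^*:=M_2-\epsilon=p/\beta+\nu+\mu$. Also
$$\frac{\delta_1+p}{bc}=\frac1b-\frac1c=\frac p\beta+\xi\nu E+\mu.$$
Using $\xi E=1-(1-\xi_0)/c$ and $\xi_0-\xi_2\ge\mu$, we get
$$\delta_1=bc\,\xi EM_2^*+b\Big[\mu(1-\xi_0)-\frac p\beta(\xi_0-\xi_2)\Big]\le c^2\xi EM_2^*+\mu b(1-\xi_0-p).$$
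Inequality (18) says $\eta\alpha a+\mu\beta b\le(1+\delta_2/2)\delta_1$. Since $(1+\delta_2/2)(1-\xi_0-p)\le\beta$, it follows that
$$\alpha^2(1-\nu E)\le(1+y/2)c^2EM_2^*.$$
With $\nu\le M_2^*$, this gives $\alpha^2\le M_2E\big((1+y/2)c^2+D^2\big)$.

The factor multiplying $M_2$ is a polynomial in $d$ with positive coefficients, divided by $d$. It is therefore convex, and its values at $d=D$ and $d=1$ give
$$M_2\ge\frac{\alpha^2D}H,\qquad H=\max\{(1+D)(1+D^2),\ 12D-16D^2+9D^3-D^4\}.\tag{21}$$

*A lower bound on $\lambda$.* We have $\Delta=\delta_1-py_2$ and $\eta\ge\xi_2(1+p)$. Multiplying the latter by $1+y_2=c-\Delta$ gives
$$\Delta(2-\eta)\ge\delta_1+\frac{xy}{1+x}.$$
By (18), $\delta_1\ge\eta\alpha^2/(1+y/2)$. Combining these with (20),
$$x\big[g(2+d)+2cx\big]>\alpha^2DE/\Omega,\qquad\Omega:=c(1+y/2)/d.$$
Put $e=\nu(1+1/D)\ge\nu E$. If $e<1$, then $x\le\nu E/(1-e)$, so
$$\alpha^2D(1-e)^2<\Omega\,\nu\,\big[g(2+d)(1-e)+2cE\nu\big].\tag{22}$$
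By convexity in $d$, $cE\le\max\{1+1/D,\ 2+2g\}$.

*The range $D\ge1/2$.* Lemma 4(b) and $\sigma\le\alpha\le D$ give
$$16(1+D)\nu(D\nu+2g/3)\le\alpha^2.\tag{23}$$
Thus $16e\big(eD^2/(1+D)+2g/3\big)\le D$. This implies $e\le3D/(32g)$. It also implies $e\le3D/8$, since $D^3\ge1-3g$. Therefore
$$D(1+D)(1-e)^2\ge9/16.$$
For $D\le7/12$, this follows from $e\le21/160$. For $D\ge7/12$, it follows by checking the log-concave function $D(1+D)(1-3D/8)^2$ at the endpoints.

In this range $\Omega\le2$ and $cE\le2+2g$. So (22) and (23) yield
$$\tfrac92(D\nu+2g/3)<3g(1-e)+4(1+g)\nu.$$
This simplifies to $\frac{11}2D+3/D<8$, which is false because $2\sqrt{33/2}>8$.

*The range $D<1/2$.* Apply Lemma 4(c), with $M_2$ replaced by its lower bound (21). Define
$$C_0=\frac{\alpha^2D}{1-D^2},\qquad U^2=\frac D{v-g},\qquad A^2=\frac{1-D^2-D^3}H,\qquad B^2=\frac e{\alpha^2}.$$
Since $M_1\ge1/\alpha-1$ and $\sigma\le\min(\alpha,v-g)$, the right side of Lemma 4(c) is at most $C_0v\Phi^2$, where
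$$\Phi^2=\frac1{v(D+gv)}\quad(v\ge1),\qquad\Phi^2=\frac{1+D}{(2D+gU^2)v^2}\quad(v\le1).$$

We have $M_2v/(1+M_2v)\le C_0$, by Lemma 4(c) if $v\ge1$ and by $H\ge1$ if $v\le1$. Hence
$$\frac{M_2v}{1+M_2v}\ge M_2v(1-C_0)\ge C_0vA^2.$$
Also $\lambda v/(v-g)=C_0vB^2U^2$. Thus $A+BU\le\Phi$.

The weighted arithmetic–geometric mean inequality gives
$$v\ge U^{-2D},\qquad D+gv\ge v^g,\qquad\frac{2D+gU^2}{1+D}\ge U^{2g/(1+D)}.$$
Consequently,
$$A+BU\le U^r\quad\text{whenever}\quad2D-\frac g{1+D}\le r\le D(2-D).\tag{24}$$
We contradict (24) with the following bounds.

| Range of $D$ | $r$ | $A\ge$ | $B>$ |
|---|---|---|---|
| $(0,1/3]$ | $3D/2$ | $1-3D/2$ | $3D/2$ |
| $[1/3,3/7]$ | $1/2$ | $1/2$ | $1/2$ |
| $[3/7,1/2]$ | $2/3$ | $0.45$ | $0.58$ |

In the first two rows, $A+BU>1-r+rU\ge U^r$. In the last, $A+BU\ge(27AB^2/4)^{1/3}U^{2/3}>U^{2/3}$. It remains to verify the table.

*The column for $A$.* The function $A^2$ decreases on $[1/3,1/2]$. It exceeds $0.256$ at $3/7$ and $0.204$ at $1/2$.

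For $D\le1/3$, we need $(1-\frac32D)^2H+D^2+D^3\le1$. For the first entry of $H$, use $(1-D)^2(1+D)(1+D^2)\le1-D$. The second entry is at most $12D-13D^2$, so it suffices that
$$12D-48D^2+67D^3-29.25D^4\le1.$$
This polynomial is concave on $[0,1/3]$. At $D=0.2$ it has value $0.9692$ and slope $-0.096$, so its tangent there proves the bound.

*The column for $B$.* Suppose $B$ is at most the tabulated value. Then $e\le B^2D^2<1$. Since $cE\nu\le e$, (22) gives
$$(1+D)(1-e)<B^2\,\Omega\,\big[g(2+d)+e'\big],\qquad e'=\frac{2e}{1-e}.$$
The right side is again convex in $d$. Hence
$$(1+D)(1-e)<B^2\max\Big\{\frac{g(2+D)+e'}D,\ \frac{(3g+e')(1+g)(2+g)}2\Big\}.\tag{25}$$
For fixed $e'$, both entries decrease with $D$.

- In the second row, $e\le0.046$. The left side exceeds $1.27$, and the right side is below $1.24$.
- In the third row, $e\le0.0841$. The left side exceeds $1.30$, and the right side is below $1.30$.
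- In the first row, $e\le0.046$ again. Using this value, each entry multiplied by $D^2/(1+D)$ increases on $(0,1/3]$. So the check at $D=1/3$ from the second row applies.

Thus (25) fails in every row. $\square$

### C. Proof of Lemma 6

**The number of maximizers.** A stationary point has $v_k=\max\{t_k,1/(M_k+Q(P))\}$. So stationary points are ordered, and free ones lie above the others. On either coordinate axis, $L$ is strictly concave or strictly decreasing. Hence at most one maximizer is not free, and it forms a pair with any free maximizer. We now exclude two free maximizers.

If both points of a pair are free, then $\psi_1+\psi_2=y\eta$ and $\sum_j\omega_j\psi_j=0$. The function
$$\frac{\phi(u)}{\psi(u)}=\int_0^1\frac{1-t}{1+tu}\,dt$$
is strictly decreasing and strictly convex. For $\lambda=0$, this makes $\sum_j\omega_j\phi_j=0$ impossible.

For $\lambda>0$, join two free maximizers by the curve $v_k=1/(M_k+q)$, with $q$ as parameter. Along it, $\partial_1L=\partial_2L$. This common derivative is analytic, vanishes at the ends, and has zero integral with respect to $P_1+P_2$. So it is identically zero or has a negative interior minimum.

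In either case, there are arbitrarily close points where it has a common value $-\epsilon\le0$, and between which it is at most $-\epsilon$. For the prices $M_k-\epsilon$, these points form a pair of free points with $y\le g$ and $\sum_j\omega_j\phi_j\le0$. Jensen's inequality, with weights $\psi_1,\psi_2,\lambda\psi_0$, gives
$$\eta y_m+\lambda\eta_0y_0>(\eta+\lambda\eta_0)y.$$
So the pair is irregular. It satisfies (18) trivially, and Lemma 9 gives a contradiction.

From now on, $P^\pm$ are the two maximizers. Then (18) holds, and (10) gives $\Delta>0$.

**Part (a).** We first show
$$\vartheta_kv_k^+\le v_k^++\delta_l.\tag{26}$$
If $y_k\le1$, then $v_k^+\le2$, and (18) suffices. If $y_k>1$, then
$$\vartheta_kv_k^+=\eta(v_k^-)^2\frac{(1+y_k)^2}{y_k}\le\xi(v_k^-)^2\frac{(1+y)^2}y\le v_k^-+y=v_k^++\delta_l.$$

If the pair is not irregular, then $\tau_3\ge c/\eta$, and $\tau_0\ge d/\eta$ when $\lambda>0$. Since $\tau_k=\vartheta_kv_k^+/\eta$, (26) proves admissibility.

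If the pair is irregular, Lemmas 8 and 9 give $m=2$ and $y>g$. Put $r=y_2/y\ge1/(1+D)$. From $\eta\ge\xi_2$ we obtain
$$\nu E\le\frac{1-r}{1+y_2},\qquad rxc\le1-r.\tag{27}$$

Since $b\le1+y_2$, the inequality $\tau_2\le\tau_3$ follows from $\frac{1+\lambda}{1+\gamma}\le\frac{rc^2}{(1+y_2)^2}$. Equivalently,
$$\frac{1-r-\nu}{1/D-r}\ge\frac{(1-r)(1-ry^2)}{(1+ry)^2}.$$
By (27), it suffices that
$$(1+ry)\Big(ry+\frac1{1+D+y}\Big)\ge(1-ry^2)(1/D-r).$$
The left side increases with $r$ and $y$, and the right side decreases while it is positive. At $r=1/(1+D)$ and $y=g$, both equal $(3-D)/(1+D)^2$. So $\tau_2\le\tau_3$.

The inequality $\tau_1\le\tau_0$ reads
$$\vartheta_1xc\,a\le(1-r)Dd(1+d).$$
From $c(1+x)=\alpha a/\vartheta_1+\beta b/\vartheta_2$ we get $\vartheta_1xc\le\alpha^2$. Together with (27), this gives $\vartheta_1xc\le(1-r)(\vartheta_1+D^2)$.

Also $a\le D+\delta_1$, and (18) gives $\vartheta_1\le1+(y-\delta_1)/2$. Since $\xi_1\le\alpha\xi$, we have $\delta_1\le D^2y$. Therefore
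$$a(\vartheta_1+D^2)\le D\Big[1+D^2+\frac y2+Dy\Big(1+D^2+\frac{y-D}2\Big)\Big].$$
This is at most $Dd(1+d)$ provided
$$g\le y\Big[\frac12+2D+y-D\Big(1+D^2+\frac{y-D}2\Big)\Big].$$
For $y\ge g$, the last bracket is at least $\frac32-\frac D2+D^2g\ge1$. This proves (a).

**Part (b).** Here $\beta=s=1-P_1^-$ and $1-\alpha=(1-\kappa_1)\beta$. Since $\eta_1=\xi$, we have $\delta_1c=\alpha a(c-1)$ and $\vartheta_2=\beta b/(c-\alpha a)$. Put
$$T=\beta b-c+\alpha a=\alpha a-P_1^-c-\beta P_1^+=\alpha ac-(c+\beta)P_1^+.$$
By (18), $\vartheta_2-1\le\delta_1/2$, that is, $T\le\alpha a(c-1-\delta_1)/2$. Rearranging,
$$\frac{2P_1^+}a\ge\alpha+\frac{\alpha P_1^+}{c+\beta}\ge\kappa_1+\frac{\alpha\delta_1}{2c}.$$

On the other hand, $T\le t_1a-\beta P_1^+\le t_1\beta$, and $c-\alpha a\ge c-a=(1-\alpha)ac/\alpha$. Hence
$$(1-\kappa_1)(\vartheta_2-1)=\frac{(1-\kappa_1)T}{c-\alpha a}\le\frac\alpha c.$$
Multiplying by $\vartheta_2-1\le\delta_1/2$ proves (b).

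**Part (c).** Put $\lambda_*=D^2/(1-D^2)$. Then $K\le\lambda_*D/g\le\lambda_*(2\lambda_*+1)$, so Lemma 4(b) gives $\lambda\le\lambda_*$.

Since $P_m^-=0$, $\xi_m\ge\xi_f$ and $\eta_m\le\eta_f$, we have $t_m\ge v_f^->t_f$. Hence also $t_0\ge t_1\ge t_f$.

Write $u=y_m$ and $q=y_f$. Both $\kappa_f$ and $t_f$ are at most $v_f^-$, and $v_f^-\le\xi_f/\xi_m$. So it suffices to show
$$\frac\Gamma{\delta_f}>\frac{(1+u)^3}T,\qquad T:=\frac uq+1+4u+u^2+q(1+2u)(2+u).\tag{28}$$

Suppose $u\le1$. From $\xi\ge\eta_m\ge\xi_m(1+P_f^-)$ we get $\Gamma\ge\Delta\ge cuP_f^-=c(\delta_f-\Gamma)$. Thus $\Gamma/\delta_f>(1+u)/(2+u)$. Since $q\le u$, we have $u/q\ge1-u+u^2/q$. The arithmetic–geometric mean inequality then gives
$$T\ge2+5u+5u^2\ge(1+u)^2(2+u),$$
which proves (28).

Suppose $u>1$. Since $\phi'$ decreases beyond $1$,
$$\frac{\Delta u}{(1+u)^2}\ge\phi_3-\phi_m\ge\phi_f>\frac{\psi_f}{2+q}\ge\frac{\delta_f\xi_m}{2+q}.$$
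Hence $1\ge\Gamma/\delta_f>(1+u)/(2+q)$, and (28) reduces to
$$u/q+q(1+3u+u^2)\ge1+u^2.$$
This is clear if $q\ge1$. Otherwise $u<1+q<2$, and the left side is at least $2\sqrt5\,u\ge1+u^2$. $\square$

## VII. Numerical Results and Observations

Theorem 2 decides when the region of [5] is optimal. Let $\hat f_k$ be the upper concave envelope of $f_k$ on $P\ge0$.

**Corollary 10.** For two users, the constant-power region equals $\mathcal C$ if and only if
$$f_k(\bar P)\ge\min\{f_{12}(\bar P),\ \hat f_k(\bar P)\},\qquad k=1,2.$$

*Proof.* Every schedule has $Ef_{12}\le f_{12}(\bar P)$ and $Ef_k\le\hat f_k(\bar P)$, which gives sufficiency. Suppose the condition fails for user $k$. Use a schedule with $Ef_k>f_k(\bar P)$ for a small fraction of the time, and $\bar P$ otherwise. This achieves $R_k>f_k(\bar P)$ with $R_l=0$. $\square$

The function $f_1$ is not locally concave where $2P_1(P_2+1/h-1)<1$. Also $f_1<f_{12}$ where $P_2>0$ and $P_1<1/h-1$. So for every $h$, constant power is strictly suboptimal at sufficiently low powers.

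For example, take $h=0.5$ and $\bar P=(0.1,0.5)$. Constant power limits user 1 to $\frac12\log\frac{55}{52}\approx0.0280$ nats. If the users transmit together for a quarter of the time with powers $(0.4,2)$, user 1 achieves $\frac18\log\frac{14}{11}\approx0.0301$ nats. The gain comes from concentrating the cover provided by user 2 on the slots where user 1 is active.

## VIII. Conclusions

We have determined the capacity region of the two-user degraded GMAC-WT under perfect collective secrecy, for all powers and all gains $0<h<1$. No code, structured or otherwise, improves on Gaussian codebooks with a common power schedule.

The proof does not determine the regions for partial secrecy, for the individual constraints of [5], or for three or more users. In the last case, the weighted sum-rate contains further entropy terms, which Theorem 3 does not cover.
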